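\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\Res}{Res}

\title[Block Toeplitz matrices and the O'Connell--Yor polymer]{Brownian block Toeplitz and circulant matrices with a linear diagonal, and the O'Connell--Yor polymer}
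\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Hermitian block Toeplitz and block circulant matrices whose $r\times r$ blocks have independent complex Brownian entries, started from $\diag(0,I_r,\ldots,(n-1)I_r)$. For fixed $r$ and $n\to\infty$, the lowest eigenvalues, shifted by $rt\log n$, converge as processes. We find the exact law of the limit at each fixed time $t$. It is a determinantal point process, and its smallest point, divided by $-t$, has the law of the free energy of the O'Connell--Yor polymer with $r$ levels at time $1/t$ plus an independent Gumbel variable. Letting $r\to\infty$ afterwards gives the Tracy--Widom law or the crossover law of the KPZ equation, according to the scaling of $t$. The proof uses a periodic version of the Gelfand--Tsetlin integrable system.
\end{abstract}

\maketitle

\section{Introduction and main results}

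Let $r\geq1$ be an integer. A matrix made of $r\times r$ blocks is \textit{block Toeplitz} if its $(p,q)$-th block depends only on $p-q$. It is \textit{block circulant} if this block depends only on $p-q$ modulo the number of block rows.

Much is known about the asymptotics of random matrices with such patterns. The limiting spectral distribution of Toeplitz matrices was found in \cite{BDJ} and \cite{HM}, and the growth of their top eigenvalue in \cite{SV}. Brownian entries were considered by Li and Sun \cite{LS} for band Toeplitz matrices. Maurya and Saha \cite{MS} proved that the fluctuations of traces of powers of Brownian circulant matrices converge as processes; see \cite{BMS} for further patterns.

When there is no pattern, a Hermitian matrix with Brownian entries can be solved exactly. Its eigenvalues are determinantal. Given them, the eigenvalues of its corners are uniformly distributed subject to interlacing \cite{Bar}. Its extreme eigenvalue has the law of a Brownian last passage time \cite{Bar}, \cite{GTW}. These facts rest on unitary invariance, which a Toeplitz pattern destroys.

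The question of this article is suggested by the Brownian matrices of \cite{LS} and \cite{MS}. Those are started from zero. We start a Hermitian block version from an equally spaced diagonal, and show that all three exact properties come back at the bottom of the spectrum. Last passage percolation is then replaced by a directed polymer at \textit{positive} temperature.

Let $B_0(t),B_1(t),\ldots$ be independent $r\times r$ matrix processes. For $p\geq1$ the entries of $B_p$ are independent complex Brownian motions. The matrix $B_0$ is Hermitian, with independent real Brownian motions on the diagonal and complex ones above it. Every entry has second absolute moment $t$ at time $t$. Put $B_{-p}=B_p^*$ and
\begin{equation}\label{def:M}
M_n(t)=\begin{pmatrix}
B_0(t)&B_{-1}(t)&\cdots&B_{1-n}(t)\\
B_1(t)&B_0(t)+I_r&\cdots&B_{2-n}(t)\\
\vdots&\vdots&\ddots&\vdots\\
B_{n-1}(t)&B_{n-2}(t)&\cdots&B_0(t)+(n-1)I_r
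\end{pmatrix}.
\end{equation}
For odd $n$, the \textit{circulant version} of $M_n(t)$ is obtained by replacing each $B_p$ by $B_l$, where $l\equiv p$ (mod $n$) and $|l|<n/2$. Let $\lambda^{(m)}_{k,n}(t)$ be the $k$-th smallest eigenvalue of $M_n(t)$ after its first $m$ scalar rows and columns are deleted.

Our first theorem constructs the limit.

\begin{theorem}\label{thm:process}
Fix $r\geq1$. There are continuous processes $\lambda_k^{(m)}(t)$, $k\geq1$, $m\geq0$, such that for every $k$, $m$ and $T<\infty$,
$$\sup_{t\leq T}\big|\lambda^{(m)}_{k,n}(t)+rt\log n-\lambda_k^{(m)}(t)\big|\to0\quad\text{in probability, as }n\to\infty.$$
The circulant version has the same limits. Moreover $\lambda_k^{(m+r)}=\lambda_k^{(m)}+1$.
\end{theorem}

We use the last relation to define $\lambda_k^{(m)}$ for all $m\in\Z$, and write $\lambda_k=\lambda_k^{(0)}$. Let $\Omega_K$ be the set of real arrays $(x_k^{(m)})_{m\in\Z,\,1\leq k\leq K}$ with
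\begin{equation}\label{def:Omega}
x_k^{(m+r)}=x_k^{(m)}+1,\qquad x_k^{(m)}<x_k^{(m+1)}\ \ (k\leq K),\qquad x_k^{(m+1)}<x_{k+1}^{(m)}\ \ (k<K).
\end{equation}
These are Gelfand--Tsetlin patterns on a cylinder. In the coordinates with $0\leq m<r$, the set $\Omega_K$ is open and convex in $\R^{rK}$.

\begin{theorem}\label{thm:gibbs}
Fix $t>0$ and $K\geq2$. Almost surely $(\lambda_k^{(m)}(t))_{m\in\Z,\,k\leq K}\in\Omega_K$. Given $(\lambda_K^{(m)}(t))_m$, the other entries have density proportional to $\exp\big(\frac1t\sum_{k<K}x_k^{(0)}\big)$ on the corresponding fibre of $\Omega_K$.
\end{theorem}

For independent standard Brownian motions $b_1,\ldots,b_r$, the partition function of the O'Connell--Yor polymer \cite{OY} is
$$Z_r(u)=\int_{0=s_0<s_1<\cdots<s_r=u}\exp\Big(\sum_{j=1}^r\big(b_j(s_j)-b_j(s_{j-1})\big)\Big)\,ds_1\cdots ds_{r-1}.$$
The next theorem is the main result.

\begin{theorem}\label{thm:polymer}
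For every $r\geq1$, $t>0$ and $s\in\R$,
$$\P\big(\lambda_1(t)>s\big)=\E\exp\big(-e^{s/t}Z_r(1/t)\big).$$
Equivalently, $-\lambda_1(t)/t$ has the law of $\log Z_r(1/t)+\mathsf G$, where $\mathsf G$ is an independent standard Gumbel variable.
\end{theorem}

The law of the whole spectrum is also explicit. Put
$$\mathcal L(x,y)=t^{-r}e^{(x+1/2)/t}\,\frac{(y-x-1)^{r-1}}{(r-1)!}\,\mathbb I_{\{y>x+1\}},$$
and let $\mathcal L^l$ be its $l$-th power as an integral kernel. Note that $\mathcal L^l(x,y)=0$ for $l\geq y-x$. Let $\mathcal C$ be the union of the positively oriented circles of radius $1/4$ centred at $0,1,2,\ldots$. Vertical contours are always oriented upwards.

\begin{theorem}\label{thm:det}
For every $r\geq1$ and $t>0$, the set $\{\lambda_k(t):k\geq1\}$ is a determinantal point process on $\R$ with kernel
\begin{align*}
\mathcal K(x,y)&=\frac1{(2\pi\ii)^2t}\int_{-\frac12+\ii\R}dw\oint_{\mathcal C}dv\,\frac{\pi}{\sin\pi(w-v)}\,\frac{\Gamma(-v)^r}{\Gamma(-w)^r}\,\frac{e^{(w^2/2-wx)/t}}{e^{(v^2/2-vy)/t}}\\
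&\qquad-\sum_{l\geq1}(-1)^{(r-1)l}\mathcal L^l(x,y).
\end{align*}
\end{theorem}

Through Theorem \ref{thm:polymer}, the known limit theorems for the polymer become limit theorems for large blocks. Here the limit $n\to\infty$ has already been taken.

\begin{corollary}\label{cor:kpz}
\textup{(i)} Fix $\rho>0$ and let $t=1/(\rho r)$. Let $\Psi=\Gamma'/\Gamma$ and let $\theta>0$ solve $\Psi'(\theta)=\rho$. As $r\to\infty$,
$$\frac{r^{2/3}\big(-\rho\lambda_1(t)-\rho\theta+\Psi(\theta)\big)}{(-\Psi''(\theta)/2)^{1/3}}$$
converges in distribution to the GUE Tracy--Widom law.

\textup{(ii)} Fix $T>0$ and let $t=(rT)^{-1/2}$. Let $\mathcal Z$ solve the stochastic heat equation $\partial_T\mathcal Z=\frac12\partial_x^2\mathcal Z+\mathcal Z\dot{\mathcal W}$ with $\mathcal Z(0,\cdot)=\delta_0$, so that $\log\mathcal Z$ is the narrow wedge solution of the KPZ equation. As $r\to\infty$,
$$-\frac{\lambda_1(t)}t-r-\frac{\sqrt{rT}}2-\frac r2\log\frac Tr\ \stackrel{\mathcal D}{\rightarrow}\ \log\mathcal Z(T,0)+\mathsf G,$$
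where $\mathsf G$ is an independent standard Gumbel variable.
\end{corollary}

\begin{remark}
For $r=1$, Proposition \ref{pro:formula} below says that $(\lambda_k(t))_k$ has the law of $(k-1+\sqrt t\,g+t\log\gamma_k)_k$. Here $g$ is standard normal and $\gamma_1<\gamma_2<\cdots$ is an independent Poisson process of rate one. So the spacings are independent shifted exponential variables, the type of law found in \cite{BGS} for Ruijsenaars--Schneider Lax matrices. In this case \eqref{def:M} is a finite section of the Lax operator of the Benjamin--Ono equation. Its action-angle variables for $L^2$ potentials are due to G\'erard and Kappeler \cite{GK}.
\end{remark}

\begin{remark}
The arrays of Theorem \ref{thm:gibbs} are continuous relatives of Borodin's periodic Schur process \cite{Bor}; see \cite{BB} and \cite{DSYZ} for its edge limits. Imamura, Mucciconi and Sasamoto \cite{IMS} discovered that periodic Schur measures compute the laws of positive temperature KPZ models. So the link between cylindric patterns and polymers is theirs, although our proof does not use their identity. A signed determinantal measure for $Z_r$ was given in \cite{IS}. The crossover law of \cite{ACQ} is also known to arise as a limit from the matrix model of \cite{MNS}, whose entries are dependent (see \cite{Jo}), and from entries of high powers of GUE matrices \cite{GS}. The new point here is that the cylindric pattern is the spectrum of the corners of a Gaussian patterned matrix. We know of no earlier identity between the polymer, with finitely many levels and at positive temperature, and an eigenvalue of such a matrix.
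\end{remark}

\begin{remark}
Theorems \ref{thm:gibbs}--\ref{thm:det} concern one time $t$ and are not identities between processes. Their proofs need the complex Gaussian entries and the linear diagonal.
\end{remark}

Section \ref{sec:process} constructs the limiting operators. In Section \ref{sec:gibbs} we obtain Theorem \ref{thm:gibbs} by Gaussian integration by parts along a vector field which moves a single eigenvalue of a single corner. In Section \ref{sec:polymer} we identify the far end of the pattern with the eigenvalues of a Brownian motion on the unitary group, and deduce Theorem \ref{thm:polymer} by a reflection argument. Theorem \ref{thm:det} is proved in Section \ref{sec:det}.

\section{Proof of Theorem \ref{thm:process}}\label{sec:process}

We begin with notation for the whole paper. Put $[j]=\lfloor j/r\rfloor$. We regard $X(t)=(B_{p-q}(t))_{p,q\in\Z}$ as a scalar matrix $(X_{jk}(t))_{j,k\in\Z}$. Let $e_j$ be the standard basis of $\ell^2(\Z)$ and let $Se_j=e_{j+r}$. A matrix is \textit{periodic} if it commutes with $S$. Inner products are linear in the second argument. A vector $f$ with blocks $f_p\in\mathbb C^r$ has Fourier series $\hat f(x)=\sum_pf_pe^{2\pi\ii px}$, and a periodic matrix acts on $\hat f$ as multiplication by its symbol.

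It is useful to allow a more general diagonal. Let
$$A=\diag(a_j)_{j\in\Z},\qquad a_j\leq a_{j+1},\quad a_{j+r}=a_j+1.$$
The theorems concern $a_j=[j]$. Put $d_j=[j]+\frac12$, $D=\diag(d_j)$ and $W=|D|$. Let $\cH^\alpha$ be the space with norm $\|f\|_\alpha=\|W^\alpha f\|$. Constants may depend on $r$, $a$ and the time horizon.

The following bound of Salem and Zygmund is standard. It follows from Bernstein's inequality and a union bound over $O(N)$ points.

\begin{result}\label{res:SZ}
Let $U$ be a centred Gaussian $r\times r$ trigonometric polynomial of degree at most $N$, whose entries have variance at most $\sigma^2$ at every point. Then $\P(\sup_x\|U(x)\|>\sigma y)\leq C(N+1)e^{-cy^2}$ for $y>0$.
\end{result}

\begin{definition}
A \textit{truncation} is a pair $\nu=(J,N)$, where $J\subset\Z$ is an interval, $N\leq\infty$, and $J$ or $N$ is finite. Let $X^\nu_{jk}=X_{jk}$ if $j,k\in J$ and $|[j]-[k]|\leq N$, and $X^\nu_{jk}=0$ otherwise. Let $H_\nu(t)$ be the operator $A+X^\nu(t)$ on $\ell^2(J)$. Its eigenvalues $\mu_j(\nu,t)$, $j\in J$, are labelled so that they are non-decreasing in $j$, continuous in $t$, and equal to $a_j$ at $t=0$. Put $n_\pm=\min\{N,\sup_{j\in J}(\pm j/r)\}$. We use two kinds of sequences of truncations.
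\begin{enumerate}
\item[(I)] $\min J=m$ is fixed and $n_+\to\infty$. We put $J_\infty=[m,\infty)$ and $c_\nu=r\log n_+$.
\item[(II)] $\sup J=\infty$ and $n_\pm\to\infty$. We put $J_\infty=\Z$ and $c_\nu=r\log(n_+/n_-)$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{pro:limit}
For each $J_\infty$ there are self-adjoint operators $H^{J_\infty}(t)$ on $\ell^2(J_\infty)$ with compact resolvent, not depending on the sequence of truncations, such that
$$(H_\nu(t)+c_\nu t-\ii)^{-1}\to(H^{J_\infty}(t)-\ii)^{-1}$$
in norm, uniformly for $t\leq T$, in probability. (Resolvents are extended by zero.) For each $j\in J_\infty$ and each $t$, the eigenvalue $\mu_j(\nu,t)+c_\nu t$ converges in probability to a limit which does not depend on the sequence. In case \textup{(I)} this convergence is uniform for $t\leq T$, and the limits are the eigenvalues of $H^{J_\infty}(t)$ in increasing order.
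\end{proposition}

\begin{proof}
We remove the coupling of low indices to high indices by a triangular change of variables. This is an elementary form of the paracontrolled construction in \cite{AC}.

\vskip4pt
\noindent\textbf{Step 1: A factorization.} Put $q(j)=\lfloor\log_2(2|d_j|)\rfloor\geq0$. Let $E_q$, $E_{<q}$, $E_{\leq q}$ be the projections on the indices with $q(j)=q$, $q(j)<q$, $q(j)\leq q$, and let $P_J$ be the projection on $\ell^2(J)$. Define
$$\Theta=\sum_qD^{-1}E_qX^\nu E_{<q},\qquad V_1=\sum_qE_qX^\nu E_q,\qquad V_2=c_\nu tP_J-\Theta^*D\Theta.$$
For each truncation $D\Theta$ is bounded. As forms on $\cH^{1/2}$,
\begin{equation}\label{eq:factor}
A+X^\nu+c_\nu tP_J=(1+\Theta)^*D(1+\Theta)+V,\qquad V=A-D+V_1+V_2.
\end{equation}
We claim that $W^{1/3}\Theta$ and $W^{-1/3}VW^{-1/3}$ converge in norm, uniformly for $t\leq T$, in probability, to limits which do not depend on the sequence.

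The matrix $E_{\leq q}X^\nu E_{\leq q}$ is a compression of a periodic matrix whose symbol has degree at most $2^{q+1}$. Result \ref{res:SZ} and Doob's inequality give
$$\E\sup_{t\leq T}\|E_{\leq q}X^\nu E_{\leq q}\|\leq C2^{q/2}\sqrt{q+1}.$$
So the $q$-th terms of $W^{1/3}\Theta$ and $W^{-1/3}V_1W^{-1/3}$ are $O(2^{-q/6}\sqrt{q+1})$ in the same sense. Each term is eventually constant along the sequence. This proves the claim for $\Theta$ and $V_1$.

Next,
$$(\Theta^*D\Theta)_{kl}=\sum_{j:\,q(j)>\max\{q(k),q(l)\}}\overline{X^\nu_{jk}}X^\nu_{jl}/d_j.$$
The centred summands are martingales in $t$. Each of them is independent of all but a bounded number of the others, because a Brownian motion and its conjugate occur at most twice in a column. So the supremum over $t\leq T$ of the centred sum has second moment at most $C/\max\{|d_k|,|d_l|\}$. The same bound for the tails of the sum shows that each centred entry converges in $L^2$. As $\sum_{k,l}|d_kd_l|^{-2/3-1/2}<\infty$, the matrix $W^{-1/3}(V_2-\E V_2)W^{-1/3}$ converges in Hilbert--Schmidt norm.

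The matrix $\E V_2$ is diagonal. For $k\in J$ its entry is $t(c_\nu-\sum_j1/d_j)$, where the sum is over $j\in J$ with $q(j)>q(k)$ and $|[j]-[k]|\leq N$. The positive $d_j$ in this sum run from about $2^{q(k)}$ to $n_++O(|d_k|)$, each value occurring $r$ times. The negative ones behave in the same way in case (II), and are bounded in number in case (I). Hence the entry is $O(\log(2+|d_k|))$ uniformly in $\nu$, and it has a limit which does not depend on the sequence. So $W^{-1/3}(\E V_2)W^{-1/3}$ converges in norm, and the claim is proved.

\vskip4pt
\noindent\textbf{Step 2: Resolvents.} By passing to subsequences we may assume that the convergence in Step 1 is almost sure. The operator $\Theta$ and its limit are compact on $\cH^0$ and on $\cH^{1/3}$, and strictly lower triangular with respect to $(E_q)$. So $1+\Theta$ is injective, hence invertible, on both spaces. Put $U=(1+\Theta)^{-1}W^{-1/2}$, which is compact from $\cH^0$ to $\cH^{1/3}$. For $z=\pm\ii$ the operator $\sgn D+U^*(V-z)U$ is a compact perturbation of an invertible operator. Its imaginary part is $\mp U^*U$, so it is injective and therefore invertible. All this holds in the limit too. By \eqref{eq:factor},
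$$(A+X^\nu+c_\nu tP_J-z)^{-1}=U\big(\sgn D+U^*(V-z)U\big)^{-1}U^*.$$
The right side converges in norm, uniformly in $t$. Its limits for $z=\pm\ii$ are compact, injective and adjoint to each other, and they satisfy the resolvent identity. So they are resolvents of a self-adjoint operator. Multiplying by $P_J$, which converges strongly to $P_{J_\infty}$, we get the first assertion.

\vskip4pt
\noindent\textbf{Step 3: Eigenvalues.} In case (I), let $f$ be supported in $J$ and $g=(1+\Theta)f$. The form \eqref{eq:factor} at $f$ is at least
$$\|g\|_{1/2}^2-C\|g\|_{1/3}^2\geq-C'\|g\|^2\geq-C''\|f\|^2,$$
with random constants which do not depend on $\nu$ or on $t\leq T$. This lower bound and Step 2 give uniform convergence of the ordered eigenvalues.

In case (II), the truncations $(\Z,N)$ show that $SH^\Z S^{-1}=H^\Z-1$. So the spectrum of $H^\Z(t)$ is unbounded in both directions. By continuity we can choose $0=t_0<\cdots<t_p=T$ and reals $y_i$ such that $y_i$ is not in the spectrum of $H^\Z(t)$ for $t\in[t_{i-1},t_i]$. The same is eventually true of $H_\nu(t)+c_\nu t$. Hence
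$$j_i(\nu)=\min\{j:\mu_j(\nu,t)+c_\nu t>y_i\}$$
does not depend on $t\in[t_{i-1},t_i]$. Eventually $j_1(\nu)=\min\{j:a_j>y_1\}$. Also $j_{i+1}(\nu)-j_i(\nu)$ is eventually the signed number of eigenvalues of $H^\Z(t_i)$ between $y_i$ and $y_{i+1}$. So each $j_i(\nu)$ is eventually equal to an integer determined by $H^\Z(\cdot)$. Counting eigenvalues from $y_i$, we see that each labelled eigenvalue converges.
\end{proof}

We write $H^{(m)}=H^{[m,\infty)}$, and $\lambda_1^{(m)}\leq\lambda_2^{(m)}\leq\cdots$ for its eigenvalues. The limit of $\mu_j+c_\nu t$ in case (II) is denoted by $\theta_j$. The truncations $([m,\infty),N)$ and $(\Z,N)$, and Cauchy interlacing, give
\begin{equation}\label{eq:weak}
\lambda_k^{(m+r)}=\lambda_k^{(m)}+1,\qquad\lambda_k^{(m)}\leq\lambda_k^{(m+1)}\leq\lambda_{k+1}^{(m)},\qquad\theta_{j+r}=\theta_j+1.
\end{equation}
By Weyl's inequality, each $\lambda_k^{(m)}$ is $1$-Lipschitz in $a$ for the supremum norm.

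\begin{proof}[Proof of Theorem \ref{thm:process}]
Apply Proposition \ref{pro:limit} with $a_j=[j]$, $J=[m,nr-1]$ and $N=\infty$. Then $c_\nu=r\log n+o(1)$.

For the circulant version, take its random part as $X^\nu$. This is again block Toeplitz, and each Brownian motion occurs in a bounded number of coefficients of its symbol. A Brownian motion and its conjugate occur at most twice in a column, and $\E\overline{X^\nu_{jk}}X^\nu_{jl}=t\delta_{kl}$ on $J$. Each entry is eventually equal to $X_{jk}$. Step 1 used nothing else, so the limits are the same.
\end{proof}

\section{Proof of Theorem \ref{thm:gibbs}}\label{sec:gibbs}

From now on $t>0$ is fixed. Put $\beta_m=(a_m-a_{m-1})/t$. Theorem \ref{thm:gibbs} is the case $a_j=[j]$ of the following proposition.

\begin{proposition}\label{pro:gibbs}
Almost surely $(\lambda_k^{(m)})_{m\in\Z,\,k\leq K}\in\Omega_K$. Given $(\lambda_K^{(m)})_m$, the other entries have density proportional to $\exp\big(\sum_{m=0}^{r-1}\beta_m\sum_{k<K}x_k^{(m)}\big)$ on the fibre of $\Omega_K$.
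\end{proposition}

For a periodic matrix $Y$ put $\tau(Y)=\sum_{j=0}^{r-1}Y_{jj}$ and $|Y|_2=\tau(Y^*Y)^{1/2}$. The functional $\tau$ is a trace. Let $\mathcal V_N$ be the Euclidean space of Hermitian periodic matrices with $Y_{jk}=0$ for $|[j]-[k]|>N$, with norm $|\cdot|_2$. Let $\Pi$ be the orthogonal projection on $\mathcal V_N$. Then $\Pi X(t)$ has density proportional to $\exp(-\tau(Y^2)/2t)$. Fix an orthonormal basis $(Y_e)$ of $\bigcup_N\mathcal V_N$ which contains a basis of each $\mathcal V_N$. The coordinates of $X(t)$ in this basis are independent normal variables.

\begin{lemma}\label{lem:strict}
Almost surely the inequalities in \eqref{eq:weak} are strict.
\end{lemma}

\begin{proof}
Realize the operators $H^{(m)}$ as almost sure limits along a subsequence of the truncations $([m,\infty),N)$. Replacing $X$ by $X+sY_e$ then adds the compression of the bounded operator $sY_e$ to $H^{(m)}$. We use the following fact.
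\begin{equation}\label{eq:riesz}
\text{If }f,g\in\ell^2([m,\infty))\text{ are non-zero, then }\langle g,Y_ef\rangle\neq0\text{ for some }e.
\end{equation}
Otherwise all Fourier coefficients of the integrable matrix function $\hat f\hat g^*$ would vanish. But $\hat f$ and $\hat g$ are non-zero almost everywhere, by the theorem of F.~and M.~Riesz.

The eigenvalues are Lipschitz in $s$. By Fubini's theorem, almost surely they are all differentiable at $s=0$, for every $e$. At a multiple eigenvalue, the right derivatives are the eigenvalues of the compression of $Y_e$ to the eigenspace in increasing order. The left derivatives are the same numbers in decreasing order. So this compression is scalar for every $e$, which contradicts \eqref{eq:riesz}. Hence the spectrum is almost surely simple.

Let $\psi$ be the $k$-th unit eigenvector and $R$ the reduced resolvent at its eigenvalue. If $\psi(m)=0$, then $Re_m\neq0$, and the second derivative of $|\psi(m)|^2$ in the direction $Y_e$ is $2|\langle Re_m,Y_e\psi\rangle|^2$. By \eqref{eq:riesz} this is non-zero for some $e$. Such zeros are isolated on lines parallel to $Y_e$, so they form a null set. Thus almost surely no eigenvector of $H^{(m)}$ vanishes at $m$.

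Finally let $z$ be real and below the spectra, $R^{(m)}=(H^{(m)}-z)^{-1}$ and $u=R^{(m)}e_m$. The Schur complement formula $R^{(m+1)}=R^{(m)}-uu^*/u(m)$ passes to the limit. As $u$ is orthogonal to no eigenvector of $R^{(m)}$, these two operators have no common eigenvalue.
\end{proof}

We now work at a finite level $N\geq3$. Let $X\in\mathcal V_N$ and $H=A+X$, and let $H_N^{(m)}$ be the compression of $H$ to $[m,\infty)$. Let $x(X)$ be the array of the first $K$ eigenvalues of these compressions, shifted by $rt\log N$. Assume $x(X)\in\Omega_K$. Then all these eigenvalues are simple.

Fix $0\leq m<r$ and $k<K$. Let $\lambda$ be the $k$-th eigenvalue of $H_N^{(m)}$ and $\psi$ its unit eigenvector. Let $R$ be the inverse of $H_N^{(m)}-\lambda$ on the orthogonal complement of $\psi$ in $\ell^2([m,\infty))$, extended by zero. Put $\eta=(H\psi)(m-1)$. The eigenvalue equation gives
\begin{equation}\label{eq:neighbours}
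(H_N^{(m-1)}-\lambda)\psi=\eta e_{m-1},\qquad\psi=\psi(m)\big(e_m-(H_N^{(m+1)}-\lambda)^{-1}He_m\big),
\end{equation}
so $\eta\neq0$ and $\psi(m)\neq0$. Define
$$\phi=\arg\big(\overline{\psi(m)}\,\eta\big).$$
For a finite matrix, $\phi$ is the angle conjugate to $\lambda$ in the Gelfand--Tsetlin system of Guillemin and Sternberg \cite{GuS}. Under a bounded Hermitian perturbation $Y$ of $H$, not necessarily periodic, the derivative of $\psi$ is $-RY\psi$. Therefore
$$d\phi(Y)=\operatorname{Im}\langle\chi,Y\psi\rangle=\Tr(QY),$$
where
$$\chi=\frac{e_{m-1}-RHe_{m-1}}{\overline\eta}+\frac{Re_m}{\overline{\psi(m)}},\qquad Q=\frac{\psi\chi^*-\chi\psi^*}{2\ii}.$$
At sites $j>m$, the operator $H-\lambda$ sends the two terms of $\chi$ to $\psi(j)$ and $-\psi(j)$. So $\chi$ solves the eigenvalue equation there. Since $X$ preserves every $\cH^\alpha$, the vector $\chi$ and all eigenvectors decay faster than any power. This justifies the manipulations of traces below.

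For a rapidly decaying matrix $Q$ put $\per Q=\sum_{p\in\Z}S^pQS^{-p}$. Then $\Tr(QY)=\tau((\per Q)Y)$ for periodic $Y$. Let $P'$ be the projection on the $k'$-th unit eigenvector $\psi'$ of $H_N^{(m')}$, where $0\leq m'<r$ and $k'\leq K$. Put
$$\bp=\per P',\qquad\bq=\per Q,\qquad\bv=\Pi\big(\ii[\Pi\bq,H]\big).$$
On $\mathcal V_N$, the gradients of $x_{k'}^{(m')}$ and of $\phi$ are $\Pi\bp$ and $\Pi\bq$, and $\bv$ is a smooth vector field on the open set $\{x(X)\in\Omega_K\}$.

\begin{lemma}\label{lem:exact}
We have
$$\tau\big(\bp\,\ii[\bq,H]\big)=\mathbb I_{\{(m',k')=(m,k)\}},\qquad\operatorname{div}\bv=0,\qquad\tau(X\bv)=-t\beta_m.$$
\end{lemma}

\begin{proof}
For the moment allow any $m'\in\Z$. The number $\Tr(P'\ii[Q,H])=d\phi(\ii[H,P'])$ is the derivative of $\phi$ along $H\mapsto e^{-\ii sP'}He^{\ii sP'}$ at $s=0$.
\begin{itemize}
\item If $m'<m$, this conjugation does not change $H_N^{(m')}$, and $\phi$ is a function of $H_N^{(m')}$.
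\item If $m'>m$, it replaces $\psi$ by $e^{-\ii sP'}\psi$ and changes neither $\psi(m)$ nor $\eta$.
\item If $m'=m$, it does not change $H_N^{(m)}$. It multiplies $\eta$ by $e^{\ii s}$ if $k'=k$, and by $1$ otherwise.
\end{itemize}
So $\Tr(P'\ii[Q,H])=\mathbb I_{\{(m',k')=(m,k)\}}$. Since $SHS^{-1}=H-1$, the matrix $S^pP'S^{-p}$ is the projection with labels $(m'+pr,k')$, and $[\bq,H]=\per[Q,H]$. Summing over $p$ gives the first identity.

The map $Y\mapsto[Y,A]$ is a derivation of periodic matrices, and $\tau([Y,A])=0$. So the bilinear form $\tau(Y\,\ii[Y',H])$ is antisymmetric. Summing over the basis of $\mathcal V_N$,
$$\operatorname{div}\bv=\sum_{e,e'}(\partial_e\partial_{e'}\phi)\,\tau\big(Y_e\,\ii[Y_{e'},H]\big)+\sum_e\tau\big(Y_e\,\ii[\Pi\bq,Y_e]\big)=0.$$

Finally $\tau(X\bv)=\tau(X\,\ii[\Pi\bq,A])=d\phi(\ii[A,X])$. This is the derivative of $\phi$ along $H\mapsto e^{\ii sA}He^{-\ii sA}$. That conjugation multiplies $\psi(m)$ by $e^{\ii sa_m}$ and $\eta$ by $e^{\ii sa_{m-1}}$. So $\tau(X\bv)=a_{m-1}-a_m$.
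\end{proof}

The next lemma shows that inserting $\Pi$ in the first identity costs little. Let $X^{[l,l']}$ be the part of $X$ with $l\leq|[j]-[k]|\leq l'$, and put
$$\cM=\log N+\max_{0\leq l\leq l'\leq N}(l'-l+1)^{-1/2}\|X^{[l,l']}\|.$$
By Result \ref{res:SZ}, for $X=\Pi X(t)$ we have $\E\cM^p\leq C_p(\log N)^p$ for all $p$.

\begin{lemma}\label{lem:error}
For each compact set $\Omega'\subset\Omega_K$ there is $C$, not depending on $N$, such that whenever $x(X)\in\Omega'$,
$$\big|\tau(\bp\,\ii[\bq,H])-\tau(\bp\bv)\big|\leq C\cM^CN^{-1/4}\qquad\text{and}\qquad|\bq|_2\leq C\cM^C.$$
\end{lemma}

\begin{proof}
Write $u\prec u'$ for $u\leq C\cM^Cu'$. All vectors below are supported in $[-r,\infty)$. The eigenvalues in question are $O(\log N)$. There is $\delta=\delta(\Omega')>0$ such that $\lambda$ is at distance at least $\delta$ from the spectra of $H_N^{(m\pm1)}$ and from the rest of the spectrum of $H_N^{(m)}$.

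Split $X$ into $X^{[0,0]}$ and $O(\log N)$ dyadic pieces $X^{[2^q,\,2^{q+1}-1]}$. The $q$-th piece has norm at most $2^{q/2}\cM$, and its non-zero entries have $\max\{|d_j|,|d_k|\}\geq2^{q-1}$. Hence $|\langle f,Xf\rangle|\leq C\cM^2\|f\|_{1/2}\|f\|$. So on $[-r,\infty)$ we have, as forms,
$$H+C\cM^4\geq\tfrac12W.$$
It follows that $\|\psi\|_{1/2},\|\psi'\|_{1/2}\prec1$. It also follows that $R$ and $(H_N^{(m+1)}-\lambda)^{-1}$ have norm $\prec1$ from $\cH^{-1/2}$ to $\cH^{1/2}$. The entries of $X$ are at most $\cM$ in modulus, so $\|He_m\|_{-1/2},\|He_{m-1}\|_{-1/2}\prec1$. Now \eqref{eq:neighbours} gives $|\eta|\geq\delta$ and $1/|\psi(m)|\prec1$. Therefore $\|\chi\|_{1/2}\prec1$.

Let $f$ be one of $\psi,\psi',\chi$, and let $f_{\geq l}$ and $f_{<l}$ be its parts with $[j]\geq l$ and $[j]<l$. Put $l=\lceil\sqrt N\rceil$. Only $X^{[N-l,N]}$ contributes to $(Xf_{<l})_{\geq N}$. So the eigenvalue equation gives
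$$\|f_{\geq N}\|_1\prec1+\|X^{[N-l,N]}\|\,\|f\|+\|X\|\,\|f_{\geq l}\|\prec\sqrt l+\sqrt{N/l}\prec N^{1/4}.$$
By the Cauchy--Schwarz inequality,
$$\sum_j|f(j)|\leq C\sqrt{\log N}\,\|f\|_{1/2}+CN^{-1/2}\|f_{\geq N}\|_1\prec1.$$

For two such vectors $f,g$, the $p$-th block diagonal of $\per(fg^*)$ is $\sum_{q\geq-1}f_{q+p}g_q^*$. For $p>N$ it involves $f$ only through $f_{\geq N}$, and for $p<-N$ it involves $g$ only through $g_{\geq N}$. Put $\bp_>=\bp-\Pi\bp$ and $\bq_>=\bq-\Pi\bq$. Young's inequality for $\ell^2*\ell^1$ gives
$$|\bp|_2,|\bq|_2\prec1,\qquad|[\bq_>,A]|_2\prec N^{1/4},\qquad|\bp_>|_2,|\bq_>|_2\prec N^{-3/4}.$$
The difference to be estimated equals
$$\tau(\bp_>\,\ii[\bq_>,A])+\tau(\bp_>\,\ii[\bq,X])+\tau((\Pi\bp)\,\ii[\bq_>,X]).$$
As $\|X\|\prec N^{1/2}$, its modulus is $\prec N^{-1/2}+N^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:gibbs}]
The first assertion is Lemma \ref{lem:strict}. Let $F$ be smooth with compact support in $\Omega_K$. The vector field $F(x(X))\bv$, extended by zero, is smooth on $\mathcal V_N$. By Lemmas \ref{lem:exact} and \ref{lem:error}, this field and its divergence grow at most polynomially. Gaussian integration by parts for $X=\Pi X(t)$ gives $\E\operatorname{div}(F\bv)=\E[F\,\tau(X\bv)]/t$. By Lemma \ref{lem:exact} this reads
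$$\E\sum_{m',k'}\frac{\partial F}{\partial x_{k'}^{(m')}}(x(X))\,\tau(\bp\bv)=-\beta_m\E F(x(X)).$$
We may replace $\tau(\bp\bv)$ by $\mathbb I_{\{(m',k')=(m,k)\}}$, with an error $O(N^{-1/4}(\log N)^C)$ in the expectation. Let $N\to\infty$. By Proposition \ref{pro:limit}, the limiting array $\boldsymbol\lambda$ satisfies
$$\E\frac{\partial F}{\partial x_k^{(m)}}(\boldsymbol\lambda)=-\beta_m\E F(\boldsymbol\lambda)\qquad(0\leq m<r,\ k<K).$$
So the law of $\boldsymbol\lambda$, multiplied by $\exp(-\sum_m\beta_m\sum_{k<K}x_k^{(m)})$, has vanishing derivatives along the fibres of $\Omega_K$. On every box in $\Omega_K$ it is therefore a product of Lebesgue measure and a measure in the variables $x_K^{(m)}$. The fibres are connected, and the proposition follows.
\end{proof}

\section{Proof of Theorem \ref{thm:polymer}}\label{sec:polymer}

We assume that $a$ is strictly increasing, and let $a_j\to[j]$ at the end. Proposition \ref{pro:gibbs} leaves the behaviour of the array as $K\to\infty$ undetermined. We find it first.

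\begin{lemma}\label{lem:far}
For every $m$, $\ \lambda^{(m)}_{Lr+1}-L-rt\log L\to\theta_m$ in probability as $L\to\infty$.
\end{lemma}

\begin{proof}
Let $\nu=([m-Lr,\infty),N)$. For fixed $L$, case (I) of Proposition \ref{pro:limit} gives
$$\mu_m(\nu,t)+rt\log N\to\lambda_{Lr+1}^{(m-Lr)}=\lambda_{Lr+1}^{(m)}-L\qquad(N\to\infty).$$
Choose $N=N(L)\geq L+|m|$ so that the difference exceeds $1/L$ with probability at most $1/L$. These truncations form a sequence of kind (II), with $c_\nu=r\log(N/L)+o(1)$. So $\mu_m(\nu,t)+rt\log(N/L)\to\theta_m$.
\end{proof}

Let $\widetilde S_r$ be the group of bijections $w:\Z\to\Z$ with $w(j+r)=w(j)+r$ and $\sum_{j=0}^{r-1}(w(j)-j)=0$. Let $\sgn w$ be the sign of the induced permutation of $\Z/r\Z$. Put
$$\mathcal A=\{x_0<\cdots<x_{r-1}<x_0+1\},\quad\Delta(x)=\prod_{0\leq i<j<r}\sin\pi(x_j-x_i),\quad\kappa=\frac{\pi^2r(r^2-1)}6.$$
We extend $x\in\R^r$ by $x_{j+r}=x_j+1$. The images of $\mathcal A$ under $x\mapsto(x_{w(j)})_{0\leq j<r}$ tile $\R^r$, and this map multiplies $\Delta$ by $\sgn w$. Let $\varphi_t$ be the $N(0,t)$ density and $\mathbf a=\diag(a_0,\ldots,a_{r-1})$.

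We need two known results. In both, $\mathcal W(x)$, $0\leq x\leq1$, is an $r\times r$ Hermitian Brownian motion with $\E|\mathcal W_{jk}(x)|^2=tx$.

\begin{result}[\cite{Dy}, \cite{HW}]\label{res:dyson}
Let $dh=2\pi\ii\,h\circ d\mathcal W$ and $h(0)=I_r$. Write the eigenvalues of $h(x)e^{2\pi\ii\mathbf a}$ as $e^{2\pi\ii y_j(x)}$, with $y_j$ continuous and $y_j(0)=a_j$. Then $y$ stays in $\mathcal A$, and $y(1)$ has density
\begin{equation}\label{eq:dyson}
e^{\kappa t}\,\frac{\Delta(y)}{\Delta(a)}\sum_{w\in\widetilde S_r}\sgn w\prod_{j=0}^{r-1}\varphi_t(y_{w(j)}-a_j).
\end{equation}
\end{result}

\begin{result}[{\cite[Chapters 15 and 17]{FV}}]\label{res:WZ}
Let $U_N$ be the $N$-th Fourier partial sum of the white noise $d\mathcal W/dx$, and let $g_N'=2\pi\ii\,g_N(\mathbf a+U_N)$, $g_N(0)=I_r$. Then $g_N(1)\to g(1)$ in probability, where $dg=2\pi\ii\,g\circ(\mathbf a\,dx+d\mathcal W)$ and $g(0)=I_r$.
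\end{result}

The second result is the Wong--Zakai theorem for Karhunen--Lo\`eve approximations. The use of the monodromy of a white noise goes back to Frenkel \cite{Fr}.

\begin{lemma}\label{lem:theta}
The vector $(\theta_0,\ldots,\theta_{r-1})$ has density \eqref{eq:dyson} on $\mathcal A$.
\end{lemma}

\begin{proof}
For $\nu=(\Z,N)$, the operator $H_\nu$ acts on $\hat f$ as $\frac1{2\pi\ii}\frac d{dx}+\mathbf a+U_N$, where $U_N(x)=\sum_{|p|\leq N}B_p(t)e^{2\pi\ii px}$. These are the partial sums of a white noise as in Result \ref{res:WZ}, with $\mathcal W(1)=B_0(t)$. The equation $H_\nu f=\mu f$ reads $(g_N\hat f)'=2\pi\ii\mu\,g_N\hat f$. So $e^{2\pi\ii\mu_j}$, $0\leq j<r$, are the eigenvalues of $g_N(1)$. Taking determinants, $\sum_{j=0}^{r-1}\mu_j-\Tr(\mathbf a+B_0(t))$ is an integer, and it is zero by continuity in $t$.

Let $N\to\infty$. Then $\theta$ lies in the closure of $\mathcal A$, the numbers $e^{2\pi\ii\theta_j}$ are the eigenvalues of $g(1)$, and $\sum_{j=0}^{r-1}\theta_j=\Tr(\mathbf a+\mathcal W(1))$. These three properties determine $\theta$. The process $h(x)=g(x)e^{-2\pi\ii\mathbf ax}$ solves the equation of Result \ref{res:dyson}, driven by $e^{2\pi\ii\mathbf ax}\,d\mathcal W\,e^{-2\pi\ii\mathbf ax}$. This noise has the same law and the same trace as $d\mathcal W$. So $y(1)$ has the three properties, and $\theta=y(1)$.
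\end{proof}

Next we compute integrals over a fibre of $\Omega_K$, where $K=Lr+1$. Fix the values $x_K^{(m)}=z_m$, which increase with $m$. Let $f:\R\to[0,1]$ be a Borel function. Put $f_m(x)=f(x-m/r)$ if $r$ divides $m$, and $f_m=1$ otherwise. Define
$$\omega_m(x)=f_m(x)\exp\Big(\beta_m\Big(x-\frac{a_m+a_{m-1}}2\Big)\Big),\qquad I_f=\int\prod_{m=0}^{r-1}\prod_{k<K}\omega_m(x_k^{(m)})\,dx_k^{(m)},$$
where the integral is over the fibre. Note that $\omega_{m+r}(x+1)=\omega_m(x)$. For $m<j$ put
$$\mathcal P_f(j,m)=\int_{x_j<x_{j-1}<\cdots<x_{m+1}<z_m}\prod_{l=m+1}^j\omega_l(x_l)\,dx_l.$$
Put also $\mathcal P_f(j,j)=1$, and $\mathcal P_f(j,m)=0$ for $m>j$. These integrals converge because every $\beta_l$ is positive. The next lemma is a continuous form of the determinant formula for cylindric partitions \cite{GKr}.

\begin{lemma}\label{lem:paths}
$\displaystyle I_f=\sum_{w\in\widetilde S_r}\sgn w\prod_{j=0}^{r-1}\mathcal P_f(j,w(j)-Lr)$.
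\end{lemma}

\begin{proof}
Put $u^m=(-\infty,x_1^{(m+1)},\ldots,x_{K-1}^{(m+1)})$ and $v^m=(x_1^{(m)},\ldots,x_{K-1}^{(m)},z_m)$. When both are increasing, $\det[\mathbb I_{\{u^m_i<v^m_l\}}]_{i,l=1}^K$ is almost everywhere the indicator that rows $m$ and $m+1$ interlace. The product of these determinants over $0\leq m<r$ is symmetric in the $K-1$ free variables of each row. So we may integrate over all $x_k^{(m)}<z_m$ and divide by $((K-1)!)^r$.

Expand the determinants. A term is a family of permutations $\sigma_m$, periodic in $m$, which match the entries of $u^m$ to larger entries of $v^m$. Call the entry $-\infty$ of $u^m$ the source $m$, and call $z_m$ the sink $m$. Modulo periodicity, the matchings split the variables into $r$ paths from sources to sinks, and possibly some cycles. A cycle forces $x<x-p$ for some integer $p\geq1$, so terms with cycles vanish.

Suppose the path from source $j$ ends at sink $m(j)$. It contains $j-m(j)$ variables, and there are $r(K-1)$ variables in all. So $m(j)=w(j)-Lr$ with $w\in\widetilde S_r$. Conversely, take $w\in\widetilde S_r$ with $m(j)\leq j$ for all $j$. The number of $j\in\Z$ with $m(j)<l\leq j$ does not depend on $l$, as one path starts and one ends at each level. By averaging over $l$, this number is $K-1$. So exactly $((K-1)!)^r$ terms give $w$. Apart from its sign, each contributes $\prod_j\mathcal P_f(j,m(j))$. Indeed the constraints $x_l<z_l$ along a path hold automatically, because $z$ is increasing.

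It remains to find the sign. Identify sink $m$ with source $m$, modulo $r$. The successor map becomes a permutation of $rK$ objects, whose sign is a fixed multiple of $\prod_{m=0}^{r-1}\sgn\sigma_m$. It has as many cycles as its first return map to the sources, which is $w$ modulo $r$. So $\prod_m\sgn\sigma_m$ is a fixed multiple of $\sgn w$. The term in which all $\sigma_m$ are the identity shows that the multiple is $1$.
\end{proof}

Let $\vartheta_j\sim N(a_j,t)$ for $0\leq j<r$. Let $\gamma_{ij}$, $0\leq i,j<r$, be standard gamma processes, so that $\gamma_{ij}(\alpha)$ has the gamma law with shape $\alpha$ and scale $1$. Take all of these independent, and put
$$Y_{j,l}=l+t\sum_{i=0}^{r-1}\log\gamma_{ij}(1+l+a_j-a_i),\qquad l\geq0.$$
The following formula determines the law of the spectrum.

\begin{proposition}\label{pro:formula}
Let $a$ be strictly increasing, and let $f:\R\to[0,1]$ be Borel with $f(x)=1$ for large $x$. Then
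$$\E\prod_{k\geq1}f(\lambda_k^{(0)})=e^{\kappa t}\,\E\Big[\frac{\Delta(\vartheta)}{\Delta(a)}\prod_{j=0}^{r-1}\prod_{l\geq0}f(\vartheta_j+Y_{j,l})\Big].$$
\end{proposition}

\begin{proof}
On each side only finitely many factors differ from $1$. By bounded convergence it is enough to treat continuous $f$. Take $z_m=\lambda_K^{(m)}$ and put $\theta_m^L=z_m-L-rt\log L$. By Lemma \ref{lem:far}, $\theta^L\to\theta$ almost surely along a subsequence. By Proposition \ref{pro:gibbs},
$$\E\Big[\prod_{k<K}f(\lambda_k^{(0)})\,\Big|\,z\Big]=I_f/I_1.$$

In $\mathcal P_f(j,m)$ put $x_m=z_m$, and use the increments $x_l-x_{l+1}$, $m\leq l<j$, as variables. This gives
$$\mathcal P_1(j,m)=\exp\Big(\frac{(z_m-a_m)^2-(z_m-a_j)^2}{2t}\Big)\prod_{l=m}^{j-1}\frac t{a_j-a_l}.$$
It also shows that $\mathcal P_f/\mathcal P_1$ is the expectation of $\prod_{l=m+1}^jf_l(x_l)$ when the increments are independent exponential variables with rates $(a_j-a_l)/t$.

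Let $0\leq j<r$ and $m=w(j)-Lr$, so that $z_m=\theta^L_{w(j)}+rt\log L$. The sums over $j$ of $(z_m-a_m)^2$ and of $\theta^L_{w(j)}$ do not depend on $w$. Hence
$$\prod_j\mathcal P_1(j,w(j)-Lr)=C_L\,\rho_L(w)\prod_j\varphi_t(\theta^L_{w(j)}-a_j),$$
where $C_L>0$ does not depend on $w$, and
$$\rho_L(w)=\prod_j\frac{\prod_{l=j-Lr}^{j-1}(a_j-a_l)}{\prod_{l=w(j)-Lr}^{j-1}(a_j-a_l)}.$$
(We put $\rho_L(w)=0$ if $w(j)-Lr>j$ for some $j$.) After cancellation, the numerator and the denominator have equally many factors. Those in the numerator are at most $L$, and those in the denominator are at least $L$. For fixed $w$ all are $L+O(1)$. So $0\leq\rho_L(w)\leq1$ and $\rho_L(w)\to1$.

For a gamma process $\gamma$, the variables $\log\gamma(\alpha+q+1)-\log\gamma(\alpha+q)$, $q\geq1$, are independent exponentials with rates $\alpha+q$. So for $l=i-qr$, with $0\leq i<r$ and $q\geq1$, we can realize the increment $x_l-x_{l+1}$ as
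$$t\log\gamma_{ij}(a_j-a_i+q+1)-t\log\gamma_{ij}(a_j-a_i+q).$$
These sums telescope, and $\gamma_{ij}(\alpha)/\alpha\to1$ as $\alpha\to\infty$. Thus $x_{-pr}+p=\theta_{w(j)}+Y_{j,p}+o(1)$ for each $p\geq0$. As $x_{-pr}+p\geq x_0+p$, only a bounded number of factors differ from $1$. Therefore
$$\frac{\mathcal P_f(j,m)}{\mathcal P_1(j,m)}\to h_j(\theta_{w(j)}),\qquad h_j(x)=\E\prod_{l\geq0}f(x+Y_{j,l}).$$
By Lemma \ref{lem:paths} and dominated convergence in $w$,
$$\frac{I_f}{I_1}\to\frac{\sum_w\sgn w\prod_j\varphi_t(\theta_{w(j)}-a_j)\,h_j(\theta_{w(j)})}{\sum_w\sgn w\prod_j\varphi_t(\theta_{w(j)}-a_j)}.$$
The denominator is a factor of the density \eqref{eq:dyson} of $\theta$, so it is almost surely positive. Since $0\leq I_f/I_1\leq1$ we may take expectations, and then the denominator cancels. We obtain
$$\E\prod_kf(\lambda_k^{(0)})=e^{\kappa t}\sum_w\int_{\mathcal A}\sgn w\,\frac{\Delta(x)}{\Delta(a)}\prod_j\varphi_t(x_{w(j)}-a_j)\,h_j(x_{w(j)})\,dx.$$
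By the tiling property, the sum is the integral of $\frac{\Delta(x)}{\Delta(a)}\prod_j\varphi_t(x_j-a_j)h_j(x_j)$ over $\R^r$.
\end{proof}

We compare this with O'Connell's formula, written here with $w_j=-\lambda_j$ in his notation.

\begin{result}[{\cite[Corollary 4.2]{OC}}]\label{res:OC}
For $\zeta,u>0$,
$$\E e^{-\zeta Z_r(u)}=\frac1{(2\pi\ii)^rr!}\int\prod_{i\neq j}\frac1{\Gamma(w_i-w_j)}\prod_j\zeta^{-w_j}\Gamma(w_j)^re^{uw_j^2/2}\,dw_j,$$
where the $r$ variables run over vertical lines with positive real part.
\end{result}

\begin{proof}[Proof of Theorem \ref{thm:polymer}]
Take $0\leq a_0<\cdots<a_{r-1}\leq1/8$, and put
$$G(w)=e^{w^2/2t}\prod_{i=0}^{r-1}\Gamma(1+w-a_i).$$
Let $\xi\in\R$, $J=j+lr$ and $\operatorname{Re}w\geq-1/2$. The Laplace transforms of the normal and log-gamma laws give
$$\E\Big[e^{\ii\xi(\vartheta_j+l)+t\xi^2/2}\,e^{(w-a_J)(\vartheta_j+Y_{j,l})/t}\Big]=e^{\ii\xi w}\frac{G(w)}{G(a_J)}.$$
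The right side has Gaussian decay on vertical lines. So for any $c\geq-1/2$,
\begin{equation}\label{eq:density}
\E\big[e^{\ii\xi(\vartheta_j+l)+t\xi^2/2};\ \vartheta_j+Y_{j,l}\in dx\big]=\frac{e^{a_Jx/t}}{G(a_J)}\,\frac{dx}{2\pi\ii t}\int_{c+\ii\R}e^{\ii\xi w-wx/t}G(w)\,dw.
\end{equation}
By Vandermonde's formula, $\Delta(x)$ is a linear combination of the functions $\exp(\ii\sum_j\xi_jx_j)$, where $(\xi_j)$ is a permutation of $\pi(r-1,r-3,\ldots,1-r)$. For these, $\frac12\sum_j\xi_j^2=\kappa$. Apply Proposition \ref{pro:formula} with $f=\mathbb I_{(s,\infty)}$. As $Y_{j,l}$ increases with $l$, only $l=0$ matters. Integrating \eqref{eq:density} over $x>s$, with $c=1$, we get
$$\P(\lambda_1^{(0)}>s)=\frac1{(2\pi\ii)^r}\int_{(1+\ii\R)^r}\frac{\Delta(w)}{\Delta(a)}\prod_j\frac{G(w_j)}{G(a_j)}\,\frac{e^{-(w_j-a_j)s/t}}{w_j-a_j}\,dw_j.$$
Since $\Delta$ is antisymmetric, we may replace $\prod_j(w_j-a_j)^{-1}$ by
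$$\frac1{r!}\det\Big[\frac1{w_j-a_i}\Big]=\frac{\prod_{i<j}(w_j-w_i)(a_i-a_j)}{r!\,\prod_{i,j}(w_j-a_i)}.$$
The reflection formula for the gamma function gives
$$\Delta(a)\prod_{i,j}\Gamma(1+a_j-a_i)=\prod_{i<j}\pi(a_j-a_i),\qquad-\frac{z\sin\pi z}\pi=\frac1{\Gamma(z)\Gamma(-z)}.$$
Hence $\P(\lambda_1^{(0)}>s)$ equals
$$\frac1{(2\pi\ii)^rr!}\int\prod_{i\neq j}\frac1{\Gamma(w_i-w_j)}\prod_{i,j}\Gamma(w_j-a_i)\prod_je^{(w_j^2-a_j^2)/2t-(w_j-a_j)s/t}\,dw_j.$$
Let $a_0,\ldots,a_{r-1}\to0$. By dominated convergence, the integral tends to the one in Result \ref{res:OC} with $\zeta=e^{s/t}$ and $u=1/t$. That limit is continuous in $s$, and $\lambda_1^{(0)}$ is Lipschitz in $a$. This proves the formula. The second form follows from $\P(\mathsf G\leq x)=\exp(-e^{-x})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kpz}]
By \cite[Theorem 1.3]{BCF},
$$\frac{\log Z_r(\rho r)-r(\rho\theta-\Psi(\theta))}{(-\Psi''(\theta)/2)^{1/3}r^{1/3}}$$
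converges to the GUE Tracy--Widom law. The Gumbel variable is negligible on this scale, so (i) follows. By \cite{Ni} (see also \cite[Theorem 3.1]{BCF}),
$$Z_r(\sqrt{rT})\exp\Big(-r-\frac{\sqrt{rT}}2-\frac r2\log\frac Tr\Big)\stackrel{\mathcal D}{\rightarrow}\mathcal Z(T,0),$$
and the limit is almost surely positive. This gives (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:det}}\label{sec:det}

We keep $0\leq a_0<\cdots<a_{r-1}\leq1/8$ and the function $G$. Put $\epsilon=(-1)^{r-1}$ and
$$\ell_i(x)=\prod_{0\leq p<r,\ p\neq i}\frac{\sin\pi(x-a_p)}{\sin\pi(a_i-a_p)},\qquad0\leq i<r.$$
These functions satisfy $\ell_i(a_j)=\delta_{ij}$ and $\ell_i(x+1)=\epsilon\ell_i(x)$. They form a basis of the span of the $e^{\ii\xi x}$ with $\xi\in\pi\{r-1,r-3,\ldots,1-r\}$. Let $\tilde\ell_i$ be obtained from $\ell_i$ by multiplying each $e^{\ii\xi x}$ by $e^{t\xi^2/2}$. Then
\begin{equation}\label{eq:lagrange}
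e^{\kappa t}\frac{\Delta(x)}{\Delta(a)}=\det[\tilde\ell_i(x_j)],\qquad\E\,\tilde\ell_i(\vartheta_j)=\delta_{ij}.
\end{equation}
Let $h$ be the convolution of the $r$ functions $e^{a_iu/t}\mathbb I_{\{u>0\}}$. Define
\begin{gather*}
\phi_J(x)=\frac{e^{a_Jx/t}}{G(a_J)},\qquad\Xi_i(x)=\frac1{2\pi\ii t}\int_{-\frac12+\ii\R}\ell_i(w)G(w)e^{-wx/t}\,dw,\\
\mathcal L_a(x,y)=t^{-r}e^{(x+1/2)/t}h(y-x-1).
\end{gather*}

\begin{lemma}\label{lem:chain}
Fix $j$ and put $y_l=\vartheta_j+Y_{j,l}$. For $l_1<\cdots<l_p$, the signed measure $\E[\tilde\ell_i(\vartheta_j);\,y_{l_1}\in dx_1,\ldots,y_{l_p}\in dx_p]$ has density
$$\epsilon^{l_p}\,\phi_{j+l_1r}(x_1)\,\mathcal L_a^{l_2-l_1}(x_1,x_2)\cdots\mathcal L_a^{l_p-l_{p-1}}(x_{p-1},x_p)\,\Xi_i(x_p).$$
\end{lemma}

\begin{proof}
For $p=1$ this is \eqref{eq:density}. Let $J=j+lr$. For a gamma process, $\gamma(\alpha)/\gamma(\alpha+1)$ is independent of the process from time $\alpha+1$ on. So $y_{l+1}-y_l-1$ is independent of $(\vartheta_j,y_{l+1},y_{l+2},\ldots)$. It is a sum of $r$ independent exponential variables, with density
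$$q_J(u)=t^{-r}e^{-(1+a_J)u/t}h(u)\prod_{i=0}^{r-1}(1+a_J-a_i).$$
Since $G(a_J+1)=G(a_J)\,e^{(a_J+1/2)/t}\prod_i(1+a_J-a_i)$, we have
$$q_J(y-x-1)\,\phi_{J+r}(y)=\phi_J(x)\,\mathcal L_a(x,y).$$
Apply this repeatedly, going down from $l_p$ to $l_1$, and integrate out the intermediate variables.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Let $g:\R\to[0,1]$ be continuous with compact support. Put
$$\Phi_j=\sum_{l\geq0}\epsilon^l\phi_{j+lr},\qquad\mathcal G=\sum_{l\geq1}\epsilon^l\mathcal L_a^l.$$
The first series converges locally uniformly and the second is locally finite. As $\mathcal G(x,y)=0$ for $y\leq x+1$, the operator $\mathcal Gg$ is nilpotent on the support of $g$, and $\det(1+\mathcal Gg)=1$. Here determinants of bounded kernels are given by Fredholm's series, and they are multiplicative.

Expanding the product and using Lemma \ref{lem:chain}, we get
$$\E\Big[\tilde\ell_i(\vartheta_j)\prod_l\big(1-g(\vartheta_j+Y_{j,l})\big)\Big]=\delta_{ij}-\int\Phi_j\,g\,(1+\mathcal Gg)^{-1}\Xi_i\,dx.$$
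By Proposition \ref{pro:formula} and \eqref{eq:lagrange}, $\E\prod_k(1-g(\lambda_k^{(0)}))$ is the determinant of this $r\times r$ matrix. By Sylvester's identity,
\begin{equation}\label{eq:fredholm}
\E\prod_k\big(1-g(\lambda_k^{(0)})\big)=\det\Big(1-(1+\mathcal Gg)^{-1}\sum_i\Xi_i\otimes\Phi_ig\Big)=\det(1-\mathcal K_ag),
\end{equation}
where $\mathcal K_a(x,y)=\sum_i\Xi_i(x)\Phi_i(y)-\mathcal G(x,y)$.

Put $\Sigma(v)=\prod_i\sin\pi(v-a_i)$. Computing the residues at the simple zeros of $\Sigma$ gives
$$\sum_i\ell_i(w)\Phi_i(y)=\sum_{J\geq0}\Res_{v=a_J}\frac\pi{\sin\pi(w-v)}\,\frac{\Sigma(w)}{\Sigma(v)}\,\frac{e^{vy/t}}{G(v)}.$$
For $\operatorname{Re}w=-1/2$, the points $a_J$ are the only poles inside $\mathcal C$. Also
$$\Sigma(v)G(v)=\frac{(-\pi)^re^{v^2/2t}}{\prod_i\Gamma(a_i-v)}.$$
So $\sum_i\Xi_i(x)\Phi_i(y)$ is the double integral of the theorem, with $\prod_i\Gamma(a_i-v)/\Gamma(a_i-w)$ in place of $\Gamma(-v)^r/\Gamma(-w)^r$.

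Let $a_0,\ldots,a_{r-1}\to0$. The integrand has Gaussian decay along both contours, and $\mathcal L_a\to\mathcal L$. So $\mathcal K_a\to\mathcal K$ locally uniformly. By Hadamard's inequality and the continuity of the eigenvalues in $a$, \eqref{eq:fredholm} holds for $a_j=[j]$ with the kernel $\mathcal K$.

Finally replace $g$ by $ug$, $0\leq u\leq1$. By \eqref{eq:weak}, $\lambda_{k+r}\geq\lambda_k+1$, so the left side is a polynomial in $u$. Comparing coefficients shows that the $p$-point correlation function is $\det[\mathcal K(x_i,x_j)]_{i,j=1}^p$ for every $p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} R.~Allez and K.~Chouk, \emph{The continuous Anderson hamiltonian in dimension two}, arXiv:1511.02718.

\bibitem{ACQ} G.~Amir, I.~Corwin and J.~Quastel, \emph{Probability distribution of the free energy of the continuum directed random polymer in $1+1$ dimensions}, Comm. Pure Appl. Math. \textbf{64} (2011).

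\bibitem{Bar} Yu.~Baryshnikov, \emph{GUEs and queues}, Probab. Theory Related Fields \textbf{119} (2001).

\bibitem{BB} D.~Betea and J.~Bouttier, \emph{The periodic Schur process and free fermions at finite temperature}, arXiv:1807.09022.

\bibitem{BGS} E.~Bogomolny, O.~Giraud and C.~Schmit, \emph{Random matrix ensembles associated with Lax matrices}, Phys. Rev. Lett. \textbf{103} (2009).

\bibitem{Bor} A.~Borodin, \emph{Periodic Schur process and cylindric partitions}, Duke Math. J. \textbf{140} (2007).

\bibitem{BCF} A.~Borodin, I.~Corwin and P.~Ferrari, \emph{Free energy fluctuations for directed polymers in random media in $1+1$ dimension}, Comm. Pure Appl. Math. \textbf{67} (2014); arXiv:1204.1024.

\bibitem{BMS} A.~Bose, S.~N.~Maurya and K.~Saha, \emph{Time dependent fluctuations of linear eigenvalue statistics of some patterned matrices}, arXiv:2010.05152.

\bibitem{BDJ} W.~Bryc, A.~Dembo and T.~Jiang, \emph{Spectral measure of large random Hankel, Markov and Toeplitz matrices}, Ann. Probab. \textbf{34} (2006).

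\bibitem{DSYZ} E.~Dimitrov, S.~Sarieddine, Z.~Yang and Z.~Zhou, \emph{The periodic Airy line ensembles}, arXiv:2610.16611.

\bibitem{Dy} F.~J.~Dyson, \emph{A Brownian-motion model for the eigenvalues of a random matrix}, J. Math. Phys. \textbf{3} (1962).

\bibitem{Fr} I.~B.~Frenkel, \emph{Orbital theory for affine Lie algebras}, Invent. Math. \textbf{77} (1984).

\bibitem{FV} P.~K.~Friz and N.~B.~Victoir, \emph{Multidimensional stochastic processes as rough paths}, Cambridge University Press, 2010.

\bibitem{GK} P.~G\'erard and T.~Kappeler, \emph{On the integrability of the Benjamin--Ono equation on the torus}, Comm. Pure Appl. Math. \textbf{74} (2021).

\bibitem{GKr} I.~M.~Gessel and C.~Krattenthaler, \emph{Cylindric partitions}, Trans. Amer. Math. Soc. \textbf{349} (1997).

\bibitem{GS} V.~Gorin and S.~Sodin, \emph{The KPZ equation and moments of random matrices}, arXiv:1801.02574.

\bibitem{GTW} J.~Gravner, C.~A.~Tracy and H.~Widom, \emph{Limit theorems for height fluctuations in a class of discrete space and time growth models}, J. Stat. Phys. \textbf{102} (2001).

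\bibitem{GuS} V.~Guillemin and S.~Sternberg, \emph{The Gelfand--Cetlin system and quantization of the complex flag manifolds}, J. Funct. Anal. \textbf{52} (1983).

\bibitem{HM} C.~Hammond and S.~J.~Miller, \emph{Distribution of eigenvalues for the ensemble of real symmetric Toeplitz matrices}, J. Theoret. Probab. \textbf{18} (2005).

\bibitem{HW} D.~G.~Hobson and W.~Werner, \emph{Non-colliding Brownian motions on the circle}, Bull. London Math. Soc. \textbf{28} (1996).

\bibitem{IMS} T.~Imamura, M.~Mucciconi and T.~Sasamoto, \emph{Solvable models in the KPZ class: approach through periodic and free boundary Schur measures}, arXiv:2204.08420.

\bibitem{IS} T.~Imamura and T.~Sasamoto, \emph{Determinantal structures in the O'Connell--Yor directed random polymer model}, J. Stat. Phys. \textbf{163} (2016).

\bibitem{Jo} K.~Johansson, \emph{From Gumbel to Tracy--Widom}, Probab. Theory Related Fields \textbf{138} (2007).

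\bibitem{LS} Y.~Li and X.~Sun, \emph{On fluctuations for random band Toeplitz matrices}, arXiv:1412.5232.

\bibitem{MS} S.~N.~Maurya and K.~Saha, \emph{Process convergence of fluctuations of linear eigenvalue statistics of random circulant matrices}, arXiv:1909.00686.

\bibitem{MNS} M.~Moshe, H.~Neuberger and B.~Shapiro, \emph{Generalized ensemble of random matrices}, Phys. Rev. Lett. \textbf{73} (1994).

\bibitem{Ni} M.~Nica, \emph{Intermediate disorder limits for multi-layer semi-discrete directed polymers}, Electron. J. Probab. \textbf{26} (2021).

\bibitem{OC} N.~O'Connell, \emph{Directed polymers and the quantum Toda lattice}, Ann. Probab. \textbf{40} (2012); arXiv:0910.0069.

\bibitem{OY} N.~O'Connell and M.~Yor, \emph{Brownian analogues of Burke's theorem}, Stochastic Process. Appl. \textbf{96} (2001).

\bibitem{SV} A.~Sen and B.~Vir\'ag, \emph{The top eigenvalue of the random Toeplitz matrix and the sine kernel}, Ann. Probab. \textbf{41} (2013).

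\end{thebibliography}

\end{document}
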